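# Shortest Path under Unknown Correlations: Hedging versus Clairvoyance

Claude

*Autonomous unpublished manuscript*

## Abstract

The Bayesian Canadian Traveler Problem gives the traveler a joint prior over blocked roads. This paper asks what he can guarantee if he knows only the blocking probability of each road, and the correlations are chosen against him. We show that, in undirected networks, he does almost as well as a clairvoyant who sees every road in advance and also faces the worst correlations. With $m$ roads, the two worst-case expected costs differ by a factor of at most $2^{O(\sqrt{\log m\log\log m})}=m^{o(1)}$. For a fixed prior, the gap can be linear. The traveler even comes within a factor $1+\epsilon$ of the clairvoyant if the clairvoyant's blocking probabilities are multiplied by $m^{o(1)}/\epsilon$. Both bounds are attained by a deterministic polynomial-time policy that never infers the state of one road from another.

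## 1 INTRODUCTION

In the Canadian Traveler Problem (CTP), a traveler crosses a known road network and discovers a blocked road only on arriving at one of its ends [13]. Lim, Hsu and Lee [11] introduced the Bayesian CTP (BCTP), in which blockages are correlated. Their algorithm, Hedged Shortest Path under Determinization (HSPD), uses the marginal probabilities to choose a determinized graph. It uses the joint prior to choose where to explore.

The joint prior is much harder to obtain than the marginals. A closure rate can be estimated for each road separately, but a prior assigns probabilities to whole configurations. We therefore ask: *if only the marginals are fixed, how costly can correlations make the journey, and how much of that cost comes from having to explore?*

A prior can be costly because it hides a short route, or because it leaves no short route. Consider $k$ disjoint routes, each blocked at its far end with probability $1-1/k$. If exactly one is open, the traveler must search for it. But the same marginals also allow all the routes to fail together, and then a clairvoyant suffers too.

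We show that this happens in every undirected network. If the marginals allow correlations that are costly for a traveler, then they allow correlations that are almost as costly for a clairvoyant. Our algorithm, *Recursively Hedged Shortest Path* (RHSP), produces both a policy and such a prior, with costs within a factor $m^{o(1)}$ of each other. The best earlier guarantees we know for a traveler without the joint prior are linear in the number of nodes or of blocked roads [8, 16].

RHSP rests on two ideas. The first is to hedge a fast route with a safe route between the same two nodes, and to use the hedged pair as a single leg of longer routes. The second turns the absence of such a pair into a prior. It blocks roads near the boundaries of random clusters, so that every short route that survives has a hedged counterpart.

## 2 RELATED WORK

The closest work is [11], from which we take the model and the ideas of determinizing, hedging and returning to the start. HSPD competes with the optimal policy for one given prior. Its ratio is polylogarithmic when the configurations are few and their probabilities are not too small. Polychronopoulos and Tsitsiklis [14] and Gupta, Nagarajan and Ravi [9] also study routing with an explicit list of scenarios. Our guarantee complements these results: it covers all priors with given marginals, of any support size, and compares worst cases.

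With independent roads, CTP is PSPACE-complete [8]. With no prior and at most $k$ blocked roads, the best deterministic competitive ratio is $2k+1$, and no randomized policy beats $k+1$ [16]. Flajolet, Blandin and Jaillet [7] study routing with ambiguous arc distributions, in a form that admits a Bellman recursion. Unknown correlations instead couple all stages of the journey.

Optimization over distributions with fixed marginals is classical [1, 12, 15]. The convexity arguments of [12, 15] concern the largest expected longest path and the smallest expected shortest path. We need the largest expected shortest path, which is related to length-bounded cuts. The natural linear program for those cuts has a polynomial integrality gap [4], and the Unique Games Conjecture rules out constant bicriteria approximations [10]. These works do not consider a traveler who must discover the cut. We know of no earlier study of CTP with fixed marginals and adversarial correlations.

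We borrow three further tools: abandoning an attempt at a distance limit [3], the random partition of [5, 6], and the balancing of recursion depth against loss per level used in [2].

## 3 CANADIAN TRAVELER PROBLEM WITH UNKNOWN CORRELATIONS

The network is a connected undirected graph $G=(V,E)$ with $m$ roads, positive lengths $w_e$, and distinct nodes $s$ and $t$. Parallel roads are allowed. Like HSPD, our traveler needs to be able to retrace his steps.

A *configuration* is a set $h\subseteq E$ of blocked roads, fixed throughout the journey. Let $d_h(u,v)$ be the distance in $G-h$. At each node the traveler sees the states of the incident roads. We write $C(\pi,h)$ for the distance that policy $\pi$ travels from $s$ until it reaches $t$.

Each road has a known marginal $q_e\in[0,1]$. The *admissible* priors are
$$\mathcal P(q)=\{P:\ \Pr\nolimits_{h\sim P}[e\in h]\le q_e\text{ for all }e\}.$$
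A road is *sure* if $q_e=0$. We assume that sure roads connect $s$ to $t$, since otherwise some admissible prior can disconnect them. Running times refer to rational input.

The *robust cost* and the *clairvoyant cost* are
$$R(q)=\inf_\pi\max_{P\in\mathcal P(q)}\mathrm E[C(\pi,h)],\qquad D(q)=\max_{P\in\mathcal P(q)}\mathrm E[d_h(s,t)],$$
where $\pi$ may be randomized. If $\mathrm{OPT}(P)$ is the optimal BCTP cost for prior $P$, then
$$D(q)\le\max_{P\in\mathcal P(q)}\mathrm{OPT}(P)\le R(q).\tag{1}$$
The three terms correspond to knowing the configuration, the prior, and only the marginals. Blocking extra roads never shortens a path, so $D(q)$ is unchanged if the marginals must equal $q$ exactly.

For $\beta\ge1$ we also use $\mathcal P(\beta q)$ and $D(\beta q)$. Entries of $\beta q$ above 1 impose no constraint.

### 3.1 Limits of the Comparison

Three examples show what a general bound can say.

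**Theorem 1.**

*(a) For every $k$, some network with $2k+1$ roads has a prior $P$ with $\mathrm{OPT}(P)\ge\frac{k+1}{2}\,\mathrm E_P[d_h(s,t)]$.*

*(b) For $0<\epsilon\le1/3$, there is a network in which $R(q)\le(1+\epsilon)D(\beta q)$ requires $\beta\ge1/(6\epsilon)$.*

*(c) In directed networks with four roads, $R(q)/D(q)$ is unbounded.*

*Proof.* (a) Take $k$ routes $s,v_i,t$, with every road of length $1/2$, and a sure road $st$ of length $k$. The roads $sv_i$ are sure. Exactly one road $v_it$, chosen uniformly, is open. The clairvoyant pays 1. A traveler pays at least the rank of the open route in his search order, and this rank has mean $(k+1)/2$.

(b) Let $\eta=3\epsilon$. Take a sure road $st$ of length $1+\eta$, a sure road $sv$ of length $1/2$, and a road $vt$ of length $1/2$ with marginal $\eta$. If $vt$ is blocked with probability $\eta$, visiting $v$ costs at least $(1-\eta)+\eta(2+\eta)\ge1+\eta$ in expectation. Hence $R(q)=1+\eta$, while $D(\beta q)\le1+\beta\eta^2$. The inequality forces $\beta\ge2/(9\epsilon(1+\epsilon))\ge1/(6\epsilon)$.

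(c) Take sure arcs $sv$, $vt$ and $st$ of lengths $1/2$, $k^2$ and $k$. Add a second arc $vt$ of length $1/2$ with marginal $1/k$. Then $D(q)\le2$. When that arc is blocked with probability $1/k$, either first move has expected cost at least $k$. □

## 4 RECURSIVELY HEDGED SHORTEST PATH

The marginals along a single route say little about the cost of a journey. Consider a chain of $k\ge4$ segments, similar to the gap examples of [4]. Each segment has a sure road of length 1 in parallel with a road of length $1/k$ and marginal $1/\sqrt k$. Every route of length at most $k/2$ is blocked with certainty under some admissible prior. Yet a traveler who takes a sure road only when necessary pays at most $1+\sqrt k$ in expectation. RHSP builds such local detours at every scale of length and risk.

**Scales.** Assume $m\ge16$, adding dead ends if necessary. Let
$$M=\left\lceil2^{\sqrt{\log m\log\log m}}\right\rceil,$$
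and let $K$ be the least integer with $M^K\ge8m^2$. Then $K=O(\sqrt{\log m/\log\log m})$. Given a length $L>0$ and a risk $p\in(0,1]$, define for $0\le i,j\le K$
$$\ell_i=LM^{i-K},\qquad\theta_j=\frac{p}{4\cdot81^KM^2}\,M^{j-K}.$$

Each road has *nominal length* $\hat w_e=w_e+\ell_0$. Let $\hat d_h$ denote nominal distance in $G-h$. A simple path has at most $m$ roads, so
$$d_h\le\hat d_h\le d_h+L/(8m).\tag{2}$$
A road is *negligible* if $q_e\le\theta_0$.

**Links.** The table $\mathrm{TABLE}(L,p)$ lists certain pairs of distinct nodes as *$(i,j)$-links*. Each has a nominal length $\delta_{i,j}(u,v)\le\ell_i$.

There are no $(0,j)$-links. For $i\ge1$, a pair is an $(i,0)$-link if it is joined by a path of negligible roads of nominal length at most $\ell_i$. We store a shortest such path, and $\delta_{i,0}$ is its nominal length.

For $i,j\ge1$, call a road *usable* if $q_e\le\theta_{j-1}$ and $\hat w_e\le\ell_i$. We form two determinized graphs on $V$:

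- The *fast graph* $F_{i,j}$ consists of the usable roads and the $(i-1,j)$-links.
- The *safe graph* $S_{i,j}$ consists of the usable roads and the $(i,j-1)$-links.

We call their edges *legs*. A pair is an $(i,j)$-link if it is joined by both

1. a *fast route* in $F_{i,j}$, with at most $2M$ legs and nominal length at most $\ell_i$, and
2. a *safe route* in $S_{i,j}$, with at most $M$ legs.

We store a shortest fast route and any safe route, and $\delta_{i,j}$ is the nominal length of the fast route. By induction, $\delta_{i,j}(u,v)\ge d_\emptyset(u,v)$.

**Execution.** To *follow* a route, the traveler takes its legs in order. He walks along roads and calls CROSS on links. He is *stuck* if the next leg is a blocked road, or if the call for that leg ends stuck.

To *attempt* a procedure with allowance $a$, he runs it until it finishes, he is stuck, or the next road would take the distance traveled in the attempt above $a$. In the last two cases the attempt fails. He then abandons all calls inside it and retraces his steps to where it began. A failed attempt costs at most $2a$.

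**Algorithm 1** RHSP

```
procedure RHSP(ε)
    for k = 0, 1, 2, ... do
        p ← ε / (33 · 2^k)
        L ← d_∅(s,t)
        while {s,t} is not a (K,K)-link in TABLE(L,p) do
            L ← 2L
        Δ ← max(δ_{K,K}(s,t), L/2)
        attempt CROSS(K,K,s,t) with allowance 2Δ
        if the attempt succeeded then stop

procedure CROSS(i,j,u,v)
    if j = 0 then
        follow the stored path from u to v
    else
        attempt the fast route with allowance δ_{i,j}(u,v) + Mℓ_i
        if the attempt failed then follow the safe route
```

Both routes of a link end at the same node, and no call uses observations made in earlier calls. The distance needed for each leg is therefore a function of $h$ alone, whatever happened on earlier legs. This lets us add expectations without assuming independence.

## 5 ANALYSIS

We first show that a link can be crossed with little expected delay under every admissible prior. We then construct a random blockade under which every unlinked pair is far apart. Together these give matching bounds for one stage of RHSP. The theorem follows by combining the stages.

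Fix $L$ and $p$ for Lemmas 1–3. Let $Z$ be the event that no negligible road is blocked. Write $[x]_c=\min(\max(x,0),c)$. This function is nondecreasing in $x$ and satisfies $[x+y]_c\le[x]_c+[y]_c$.

**Lemma 1.** *Consider an $(i,j)$-link of nominal length $\delta$. Let $T$ be the distance traveled by an uninterrupted call of CROSS on it, with $T=\infty$ if the call ends stuck. Under every admissible prior,*
$$\mathrm E\big[\mathbf 1_Z\,[T-\delta]_{M^2\ell_i}\big]\le9^{i+j}M^2\ell_i\theta_j.$$

*Proof.* We use induction on $i+j$. There are no links with $i=0$. If $j=0$, then $T\le\delta$ on $Z$.

Let $i,j\ge1$. Let $T_f$ and $T_s$ be the distances needed to follow the fast and safe routes without interruption, again infinite if stuck. Each is the sum of the distances needed for its legs. Put
$$Y_f=[T_f-\delta]_{M\ell_i},\qquad Y_s=[T_s-M\ell_i]_{M^2\ell_i}.$$

By subadditivity, $Y_f$ is at most the sum of the truncated delays of the fast legs. Since $M\ell_i=M^2\ell_{i-1}$, the induction hypothesis bounds the contribution of a link to $\mathrm E[\mathbf 1_ZY_f]$ by $9^{i+j-1}M\ell_i\theta_j$. A usable road causes delay only when blocked, so it contributes at most $M\ell_i\theta_{j-1}$. There are at most $2M$ legs, so
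$$\mathrm E[\mathbf 1_ZY_f]\le2\cdot9^{i+j-1}M^2\ell_i\theta_j.$$

The safe route has at most $M$ legs and nominal length at most $M\ell_i$. In the same way, each leg contributes at most $9^{i+j-1}M^2\ell_i\theta_{j-1}$. Hence
$$\mathrm E[\mathbf 1_ZY_s]\le9^{i+j-1}M^2\ell_i\theta_j.$$

If the fast attempt succeeds, then $[T-\delta]_{M^2\ell_i}=Y_f$. If it fails, then $Y_f=M\ell_i$ and $T\le2(\delta+M\ell_i)+T_s$. As $\delta\le M\ell_i$, this gives
$$T-\delta\le4Y_f+(T_s-M\ell_i).$$
In both cases $[T-\delta]_{M^2\ell_i}\le4Y_f+Y_s$. Taking expectations on $Z$ completes the induction, since $4\cdot2+1=9$. □

The blockade uses the random partition of [5, 6]. We include the short proof. Given a partition of the nodes of a graph, call a node *exposed* if it has a neighbor in another part. Let $\kappa=4\sum_{r=1}^{m+1}1/r=O(\log m)$.

**Lemma 2.** *For any graph on $V$, we can sample in polynomial time a partition such that any two nodes in one part are joined by a path of at most $M$ edges, and each node is exposed with probability at most $\kappa/M$.*

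*Proof.* Measure distance in edges. Choose $\rho$ uniformly from $[0,M/2]$, and independently order the nodes at random. Assign each node to the first node within distance $\rho$ of it. The first property follows.

Fix $x$, and let $N$ consist of $x$ and its neighbors. List the nodes of its component as $c_1,c_2,\dots$ by increasing distance from $x$. Let $c_r$ be the first node in the random order whose ball of radius $\rho$ meets $N$. If $x$ is exposed, this ball does not contain all of $N$.

For a given $r$, that requires $\rho$ to lie within 1 of the distance from $c_r$ to $x$, which has probability at most $4/M$. It also requires $c_r$ to precede $c_1,\dots,c_{r-1}$, whose balls meet $N$ too. This independent event has probability $1/r$. Sum over $r\le|V|\le m+1$. □

Let $\gamma=2\kappa+2$.

**Lemma 3.** *For all $i,j$, we can sample in polynomial time a set of roads $B=B_{i,j}$ with the following properties.*

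*(a) It contains no negligible road, and $\Pr[e\in B]\le\gamma^{i+j}Mq_e/\theta_j$ for all $e$.*

*(b) In every outcome, any distinct $u,v$ with $\hat d_B(u,v)\le\ell_i$ form an $(i,j)$-link, and $\delta_{i,j}(u,v)\le\hat d_B(u,v)$.*

*Proof.* Let $B_{0,j}=\emptyset$. Property (b) is vacuous, because every nominal road length exceeds $\ell_0$. For $i\ge1$, let $B_{i,0}=\{e:q_e>\theta_0\}$. Both properties follow from the definitions.

For each $i,j\ge1$, draw an independent partition of the safe graph $S_{i,j}$ by Lemma 2. Set
$$B_{i,j}=\{e:q_e>\theta_{j-1}\}\ \cup\ B_{i-1,j}\ \cup\ \{e\in B_{i,j-1}:e\text{ has an exposed endpoint}\}.$$
None of these sets contains a negligible road. The partition is independent of $B_{i,j-1}$, so by induction
$$\Pr[e\in B_{i,j}]\le\frac{q_e}{\theta_{j-1}}+\gamma^{i+j-1}\frac{Mq_e}{\theta_j}+\frac{2\kappa}{M}\,\gamma^{i+j-1}\frac{Mq_e}{\theta_{j-1}}\le\gamma^{i+j}\frac{Mq_e}{\theta_j}.$$
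This proves (a).

For (b), let $Q$ be a nominally shortest path from $u$ to $v$ that avoids $B_{i,j}$, and suppose its nominal length is at most $\ell_i$. All its roads are usable. We obtain both routes from $Q$.

*The fast route.* Repeatedly remove from $Q$ its shortest prefix of nominal length greater than $\ell_{i-1}$. When no such prefix exists, let the remainder be the last block. Since $\ell_i=M\ell_{i-1}$, there are at most $M$ blocks.

Each block is a possibly empty subpath of nominal length at most $\ell_{i-1}$, followed by at most one road. The subpath avoids $B_{i-1,j}$. If it is nonempty, induction lets us replace it by an $(i-1,j)$-link that is no longer. We obtain a route in $F_{i,j}$ with at most $2M$ legs and nominal length at most that of $Q$.

*The safe route.* If $Q$ avoids $B_{i,j-1}$, then $u,v$ form an $(i,j-1)$-link, and one leg suffices.

Otherwise, mark the roads of $Q$ that lie in $B_{i,j-1}$. They are not in $B_{i,j}$, so their endpoints are unexposed. Each marked road is an edge of $S_{i,j}$. Each maximal unmarked subpath avoids $B_{i,j-1}$ and has nominal length at most $\ell_i$. By induction its ends are joined by an edge of $S_{i,j}$, and at least one of those ends belongs to a marked road.

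Thus $S_{i,j}$ contains a path from $u$ to $v$ in which every edge has an unexposed endpoint. No such edge crosses between parts, so $u$ and $v$ lie in the same part. By Lemma 2, they are joined by at most $M$ legs of $S_{i,j}$. □

We now apply Lemmas 1 and 3 to one stage of RHSP. Let
$$\Gamma=8M^3(9\gamma)^{2K}=2^{O(\sqrt{\log m\log\log m})},\qquad\Lambda=4\cdot81^KM^{K+2}=m^{O(1)}.$$

**Lemma 4.** *In a stage with risk $p$, the search for $L$ ends after polynomially many doublings. Let $\Delta$ be the resulting value, and let $T$ be the distance needed by $\mathrm{CROSS}(K,K,s,t)$. Then:*

*(a) $\mathrm E\big[[T-\Delta]_\Delta\big]\le p\Delta$ under every admissible prior. In particular, $\Pr[T>2\Delta]\le p$.*

*(b) We can sample in polynomial time a set $B$ that always satisfies $d_B(s,t)\ge(1-\frac1{4m})\Delta$. Moreover, $\Pr[e\in B]\le\Gamma q_e/p$, and this probability is zero if $q_e\le p/\Lambda$.*

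*Proof.* Suppose $L$ is at least twice the length of a sure path from $s$ to $t$. The set $B_{K,K}$ leaves that path open. By (2) and Lemma 3(b), $\{s,t\}$ is a $(K,K)$-link. This bounds the number of doublings.

Now let $L$ be the final value and $\delta=\delta_{K,K}(s,t)$. Then $\delta\le\Delta$ and $L/2\le\Delta\le L$. The pair $\{s,t\}$ is not a $(K,K)$-link in $\mathrm{TABLE}(L/2,p)$, because either that table was rejected or $L/2<d_\emptyset(s,t)$.

(a) A union bound gives $\Pr[\text{not }Z]\le m\theta_0\le p/2$. By Lemma 1,
$$\mathrm E\big[[T-\Delta]_\Delta\big]\le81^KM^2L\theta_K+\frac{p\Delta}2=\frac{pL}4+\frac{p\Delta}2\le p\Delta.$$
The probability bound follows because $[T-\Delta]_\Delta=\Delta$ when $T>2\Delta$.

(b) Let $B'$ and $B''$ be the sets $B_{K,K}$ for the tables at $L$ and $L/2$, and let $B=B'\cup B''$. Lemma 3(b) gives $\hat d_{B'}(s,t)\ge\delta$ in the first table and $\hat d_{B''}(s,t)>L/2$ in the second. By (2),
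$$d_B(s,t)\ge\max(\delta,L/2)-\frac L{8m}\ge\Big(1-\frac1{4m}\Big)\Delta.$$
Finally, Lemma 3(a) gives $\Pr[e\in B]\le2\gamma^{2K}Mq_e/\theta_K=\Gamma q_e/p$, and both tables have $\theta_0=p/\Lambda$. □

It remains to combine the stages. We weight the blockades in proportion to the coefficients in the traveler's cost bound.

**Theorem 2.** *Let $1/m\le\epsilon\le1$. There is a number*
$$\beta=2^{O(\sqrt{\log m\log\log m})}/\epsilon,$$
*depending only on $m$ and $\epsilon$, for which the following holds. RHSP runs in polynomial time and reaches $t$ whenever the sure roads are open. In polynomial time we can also compute a number $U$ and sample from a prior $P^*\in\mathcal P(\beta q)$ such that*
$$\max_{P\in\mathcal P(q)}\mathrm E_P[C(\mathrm{RHSP},h)]\ \le\ U\ \le\ (1+\epsilon)\,\mathrm E_{P^*}[d_h(s,t)].$$
*In particular, $R(q)\le(1+\epsilon)D(\beta q)$.*

*Proof.* Let $p_k=\epsilon2^{-k}/33$. Let $\Delta_k$, $T_k$ and $B_k$ be given by Lemma 4 for stage $k$.

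*Termination and time.* Let $q_{\min}$ be the smallest positive marginal, or 1 if there is none. Let $n$ be the first index with $p_n<q_{\min}$. Suppose $T_n>2\Delta_n$ in a configuration $h$ that blocks no sure road. The prior that gives $h$ probability $q_{\min}$, and otherwise blocks nothing, is admissible. This contradicts Lemma 4(a). So RHSP stops by stage $n$, and $n$ is polynomial in the input size.

Each table is computed by $O(K^2)$ all-pairs shortest-path computations with limits on the number of legs. The bound on the number of moves in CROSS grows by a factor of at most $5M$ per level of recursion, including retracing. A call therefore makes at most $m(5M)^{2K}=m^{O(1)}$ moves.

*The traveler's cost.* Stage 0 costs at most $\Delta_0+3[T_0-\Delta_0]_{\Delta_0}$, whether it succeeds or fails. Its expected cost is at most $(1+3p_0)\Delta_0$.

Stage $k\ge1$ costs at most $4\Delta_k$. It is entered only if $T_{k-1}>2\Delta_{k-1}$, which has probability at most $p_{k-1}=2p_k$. So under every admissible prior, the expected total is at most
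$$U=\sum_{k=0}^nz_k\Delta_k,\qquad z_0=1+3p_0,\quad z_k=8p_k\ \ (k\ge1).$$
The sum $z=\sum_kz_k$ satisfies $1\le z\le1+11p_0=1+\epsilon/3$.

*The prior.* Let $P^*$ choose $k$ with probability $z_k/z$ and then block $B_k$. By Lemma 4(b) and $\epsilon\ge1/m$,
$$\mathrm E_{P^*}[d_h(s,t)]\ge\frac{1-\epsilon/4}{1+\epsilon/3}\,U\ge\frac U{1+\epsilon}.$$

*Its marginals.* Sure roads are never blocked. Any other road $e$ is blocked with probability at most $\sum_kz_k\Pr[e\in B_k]$. We split this sum into three groups.

- The term $k=0$ is at most $2\Gamma q_e/p_0=66\Gamma q_e/\epsilon$.
- The terms with $k\ge1$ and $p_k\le q_e$ total at most $16q_e$, since the $p_k$ decrease geometrically.
- Each remaining term is at most $8\Gamma q_e$, and is zero unless $q_e<p_k<\Lambda q_e$. At most $1+\log_2\Lambda$ indices satisfy this.

Hence $P^*\in\mathcal P(\beta q)$ for $\beta=66\Gamma/\epsilon+16+8\Gamma(1+\log_2\Lambda)$, which has the stated order. □

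By Theorem 1(b), the dependence of $\beta$ on $\epsilon$ is optimal.

## 6 CONSEQUENCES

### 6.1 Equal Marginals

The first consequence answers the question of the introduction.

**Corollary 1.** *With $\epsilon$, $\beta$ and $U$ as in Theorem 2, and $d=d_\emptyset(s,t)$,*
$$D(q)\le R(q)\le U\le(1+\epsilon)\big(d+\beta(D(q)-d)\big).$$
*In particular, the three quantities in (1) agree within a factor $2^{O(\sqrt{\log m\log\log m})}$, and all can be approximated within that factor in polynomial time.*

*Proof.* Draw from $P^*$ with probability $1/\beta$, and otherwise block nothing. This prior is admissible, so
$$D(q)\ge d+\big(\mathrm E_{P^*}[d_h(s,t)]-d\big)/\beta.$$
Combine this with Theorem 2. For the last claim take $\epsilon=1$, which gives $U\le2\beta D(q)$. □

Thus the large factor multiplies only the clairvoyant's expected detour.

The value $D(q)$ is the optimum of a linear program with $m+1$ constraints besides nonnegativity. It is therefore attained by a prior on at most $m+1$ configurations. Up to a factor $m^{o(1)}$, the costliest BCTP instance with given marginals has a short explicit hypothesis list, as in [11]. It remains costly even if the true hypothesis is announced.

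### 6.2 Traveling without Probabilities

Theorem 2 also has a form that assumes no prior. Any affine bound on the clairvoyant's distance can almost be met by a traveler.

**Corollary 2.** *Let $F\subseteq E$ be the roads that may be blocked. Suppose that $a\ge0$ and $\lambda_e\ge0$ satisfy*
$$d_h(s,t)\le a+\sum_{e\in h}\lambda_e\qquad\text{for all }h\subseteq F.$$
*Then, with $\epsilon$ and $\beta$ as in Theorem 2, there exists a randomized policy $\pi$ with*
$$\mathrm E[C(\pi,h)]\le(1+\epsilon)\Big(a+\beta\sum_{e\in h}\lambda_e\Big)\qquad\text{for all }h\subseteq F.$$

*Proof.* Consider the game in which the traveler picks a deterministic policy that reaches $t$ for all $h\subseteq F$, and an opponent picks $h$. The traveler pays
$$C(\pi,h)-(1+\epsilon)\beta\sum_{e\in h}\lambda_e.$$
It suffices to consider the finitely many policies that follow shortest known paths between visits to new nodes.

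Take any distribution on $h$, with marginals $q$. The hypothesis gives $D(\beta q)\le a+\beta\sum_e\lambda_eq_e$. The cost bound of Theorem 2 does not require rational data, so it gives a reply with expected payment at most $(1+\epsilon)a$. If all its stages fail on a configuration of probability zero, let it take a path outside $F$. The minimax theorem completes the proof. □

For example, suppose the distance from $s$ to $t$ stays at most $L$ after any $f\ge1$ closures. Add an imaginary sure road $st$ of length $9L$, and apply Corollary 2 with $a=L$, $\lambda_e=8L/f$ and $\epsilon=1$. Against any $f/(8\beta)$ closures, the expected cost is at most $4L$. With probability at least $1/2$, the traveler therefore arrives within distance $8L$, using only real roads. Trying shortest routes one at a time guarantees only $(2k+1)L$ against $k$ closures.

### 6.3 Random Road Lengths

In the model of [14], road $e$ has a random length $W_e$, fixed for the journey and visible from its endpoints.

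**Corollary 3.** *Suppose each $W_e$ has a known distribution on finitely many positive values, and let $m$ be the sum of the support sizes. There is a polynomial-time policy whose expected cost, under every joint distribution with these marginals, is at most $m^{o(1)}$ times the largest expected shortest-path length under such a distribution.*

*Proof.* Replace $e$ by one parallel road of length $x$ for each possible value $x$. Declare that road blocked when $W_e>x$, so the longest copy is sure. A policy for the new network can be run in the original one at no greater cost.

Conversely, take an admissible prior for the new network, and let $W'_e$ be the length of the shortest open copy of $e$. Then $\Pr[W'_e>x]\le\Pr[W_e>x]$ for all $x$. We can therefore increase each $W'_e$ at random until it has the distribution of $W_e$, without shortening any path. Apply Corollary 1. □

## 7 CONCLUSION

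For a particular prior, knowing the configuration can save a factor linear in the size of the network. Against the worst prior with given marginals, it saves at most a factor $m^{o(1)}$. A traveler achieves this by nesting fast and safe routes, without maintaining a posterior.

The guarantee is asymptotic, and we have not evaluated RHSP experimentally. Theorem 1 shows that we cannot drop the worst case over priors, the factor $1/\epsilon$, or the assumption of two-way roads. We have not shown that the factor $m^{o(1)}$ is necessary. In particular, we do not know whether $R(q)/D(q)$ is bounded by an absolute constant.

## References

[1] S. Agrawal, Y. Ding, A. Saberi, and Y. Ye. Price of correlations in stochastic optimization. *Operations Research*, 60(1), 2012.

[2] N. Alon, R. M. Karp, D. Peleg, and D. West. A graph-theoretic game and its application to the $k$-server problem. *SIAM J. Computing*, 24(1), 1995.

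[3] R. Baeza-Yates, J. Culberson, and G. Rawlins. Searching in the plane. *Information and Computation*, 106(2), 1993.

[4] G. Baier, T. Erlebach, A. Hall, E. Köhler, P. Kolman, O. Pangrác, H. Schilling, and M. Skutella. Length-bounded cuts and flows. *ACM Trans. Algorithms*, 7(1), 2010.

[5] G. Calinescu, H. Karloff, and Y. Rabani. Approximation algorithms for the 0-extension problem. *SIAM J. Computing*, 34(2), 2005.

[6] J. Fakcharoenphol, S. Rao, and K. Talwar. A tight bound on approximating arbitrary metrics by tree metrics. *J. Computer and System Sciences*, 69(3), 2004.

[7] A. Flajolet, S. Blandin, and P. Jaillet. Robust adaptive routing under uncertainty. arXiv:1408.3374, 2014.

[8] D. Fried, S. E. Shimony, A. Benbassat, and C. Wenner. Complexity of Canadian traveler problem variants. *Theoretical Computer Science*, 487:1–16, 2013.

[9] A. Gupta, V. Nagarajan, and R. Ravi. Approximation algorithms for optimal decision trees and adaptive TSP problems. In *Proc. ICALP*, 2010.

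[10] E. Lee. Improved hardness for cut, interdiction, and firefighter problems. In *Proc. ICALP*, 2017.

[11] Z. W. Lim, D. Hsu, and W. S. Lee. Shortest path under uncertainty: Exploration versus exploitation. In *Proc. Uncertainty in Artificial Intelligence*, 2017.

[12] I. Meilijson and A. Nádas. Convex majorization with an application to the length of critical paths. *J. Applied Probability*, 16(3), 1979.

[13] C. H. Papadimitriou and M. Yannakakis. Shortest paths without a map. *Theoretical Computer Science*, 84(1):127–150, 1991.

[14] G. H. Polychronopoulos and J. N. Tsitsiklis. Stochastic shortest path problems with recourse. *Networks*, 27(2), 1996.

[15] G. Weiss. Stochastic bounds on distributions of optimal value functions with applications to PERT, network flows and reliability. *Operations Research*, 34(4), 1986.

[16] S. Westphal. A note on the $k$-Canadian traveller problem. *Information Processing Letters*, 106(3), 2008.
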